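\documentclass[11pt,reqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of the Rank Outer Bound \\
for Linear Multiple Unicast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the outer bound of Kschischang, Manganiello,
Ravagnani, and Savary on the zero-error rates of a multiple unicast network
with a fixed linear network code over a finite field. The proof consists of
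one injection of the codeword tuples into a coordinate space whose dimension
is the bound. It covers any number of users, any number of channel uses, and
nonlinear external codes. A second injection proves their theorem that the
rate region of a certain two-user channel depends on the field characteristic.
\end{abstract}

\section{Introduction}

In \textit{linear network coding}, the nodes of a network forward linear
combinations of the symbols that reach them; see~\cite{LYC03,KM03}. If these
combinations are prescribed, the users can only choose their codebooks, or
\textit{external codes}. Kschischang, Manganiello, Ravagnani, and
Savary~\cite{KMRS} study this situation when each terminal wants the message
of one source. Their main result~\cite[Theorem~24]{KMRS} bounds the sum rate
of any set of users in terms of ranks of transfer matrices. To prove it, they
bound the size of each \textit{fan-out set} from below using the kernel of the
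interference matrix, and then pack these sets into the space of outputs.

Bounds of this type also appear in work on deterministic interference
channels, going back to El Gamal and Costa~\cite{EC82}. The closest argument
we know, and the shortest, is due to Xu, Zeng, Guan, and
Ho~\cite[Section~III-B]{XZGH}, who treat two users over the real field. They
supply a terminal with side information about the kernel component of the
interfering input, and bound the entropy of the enlarged observation by a rank.

This note makes two contributions: (1) it proves the outer bound
of~\cite{KMRS} in full, without kernels, side information, or estimates of the
size of an image; (2) it proves the characteristic-dependent
result~\cite[Theorem~27]{KMRS} by one explicit map. The idea behind (1) is to
work on the input side of the channel. The bound is the number of rows of a
submatrix of the transfer matrix, and the symbols sent on the other rows can be
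absorbed into the symbols sent on these.

Two ingredients are borrowed. Decoding one message and subtracting it is
standard in converse proofs, including those of~\cite{EC82,XZGH}. Bounding a
code by a short list of symbols that determines the codeword is the principle
of the Singleton bound~\cite{S64} and of edge-cut bounds such as the one
in~\cite{KATW}.

Sections~\ref{s:model} and~\ref{s:regions} recall the channel model and the
rate regions. Section~\ref{s:outer} proves the outer bound and compares the
proof with the earlier ones. Section~\ref{s:char} deals with the field
characteristic. None of our proofs relies on a result from the references.

\section{Communication Model}\label{s:model}

Let $\F_q$ be a finite field of order $q$. Matrices act on row vectors from the
right. We allow empty vectors and matrices; an empty matrix has rank $0$. The
definitions in this section and the next are those of~\cite{KMRS}.

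\begin{definition}
A \textbf{$q$-ary linear multiple unicast channel}, or \textbf{$q$-LMUC},
$\mL=(n,\pmb{s},\pmb{t},F)$ consists of a number $n\ge1$ of users, tuples
$\pmb{s}=(s_1,\dots,s_n)$ and $\pmb{t}=(t_1,\dots,t_n)$ of positive integers,
and a matrix $F$ with blocks $F_{i,j}\in\F_q^{s_i\times t_j}$, $1\le i,j\le n$.
\end{definition}

In $m\ge1$ uses of the channel, each source $S_i$ sends a vector
$x_i\in\F_{q^m}^{s_i}$, and terminal $T_j$ receives
\begin{equation}\label{e:channel}
y_j=\sum_{i=1}^n x_iF_{i,j}.
\end{equation}
The task of $T_j$ is to recover $x_j$.

\section{Unambiguous Codes and Achievable Rate Regions}\label{s:regions}

\begin{definition}\label{d:code}
An \textbf{$m$-code} for $\mL$ is a product $C=C_1\times\cdots\times C_n$ of
non-empty sets $C_i\subseteq\F_{q^m}^{s_i}$, which need not be subspaces. Its
\textbf{rate} is $(\alpha_1,\dots,\alpha_n)$, where
$\alpha_i=\log_{q^m}|C_i|$. The code is \textbf{unambiguous} if, for every $j$,
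any two inputs in $C$ that produce the same $y_j$ have the same $x_j$.
\end{definition}

\begin{remark}
In~\cite{KMRS}, the fan-out set of $x_j\in C_j$ is the set of values that $y_j$
takes as the other codewords vary, and unambiguity means that distinct elements
of $C_j$ have disjoint fan-out sets. This is the same condition as in
Definition~\ref{d:code}.
\end{remark}

\begin{definition}
The \textbf{$m$-shot achievable rate region} $\calR_m(\mL)$ is the set of rates
of unambiguous $m$-codes. The \textbf{achievable rate region} $\calR(\mL)$ is
the closure of $\bigcup_{m\ge1}\calR_m(\mL)$ in $\R^n$.
\end{definition}

\section{A Short Proof of the Outer Bound}\label{s:outer}

In this section we prove~\cite[Theorem~24]{KMRS} directly from the definitions.

\begin{notation}
For $I\subseteq\{1,\dots,n\}$, let $F_{I,j}$ be the matrix obtained by stacking
the blocks $F_{i,j}$ with $i\in I$. For $j\in I$, put
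\[
r(I,j)=\rank(F_{I,j})-\rank(F_{I\setminus\{j\},j})
       +\sum_{k\in I\setminus\{j\}}s_k .
\]
\end{notation}

\begin{theorem}\label{t:outer}
Let $\mL$ be a $q$-LMUC, let $m\ge1$, and let
$(\alpha_1,\dots,\alpha_n)\in\calR_m(\mL)$. For every non-empty
$I\subseteq\{1,\dots,n\}$ we have
\[
\sum_{i\in I}\alpha_i\le\min_{j\in I}\,r(I,j).
\]
\end{theorem}

\begin{proof}
Fix $j\in I$. Start with all the rows of $F_{I\setminus\{j\},j}$, independent
or not, and append rows of $F_{j,j}$, each raising the rank by one, until the
rank is that of $F_{I,j}$. The resulting matrix $G$ has $r(I,j)$ rows. The
unused rows of $F_{j,j}$ lie in its row space, so they form a matrix $NG$ for
some $N$ over $\F_q$.

Take an unambiguous $m$-code $C$ of the given rate, and fix a codeword for each
source outside $I$. Write a tuple in $\prod_{i\in I}C_i$ as $(z,u)$, where $z$
lists the symbols that multiply the rows of $G$ in~\eqref{e:channel}, and $u$
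lists those that multiply the unused rows. Thus $u$ is part of $x_j$, and
\[
y_j=(z+uN)\,G+\text{constant}.
\]
Hence the vector $z+uN$ determines $y_j$, then $x_j$ by unambiguity, then $u$,
and then $z$ by subtracting $uN$. This vector has $r(I,j)$ entries in
$\F_{q^m}$, so $\prod_{i\in I}|C_i|\le q^{m\,r(I,j)}$.
\end{proof}

The next example shows the injection $(z,u)\mapsto z+uN$ on a small channel.

\begin{example}
Let $\mL=(2,(2,2),(2,2),F)$ be the channel of~\cite[Example~25]{KMRS}, and take
$I=\{1,2\}$ and $j=1$. Then
\[
F=\begin{pmatrix}1&0&0&0\\0&1&1&0\\0&1&1&0\\0&0&0&1\end{pmatrix},\qquad
G=\begin{pmatrix}0&1\\0&0\\1&0\end{pmatrix},\qquad
N=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
If $x_1=(a,b)$ and $x_2=(c,d)$, then $z=(c,d,a)$, $u=b$, and
$z+uN=(b+c,d,a)$. These three symbols give $y_1=(a,b+c)$. For an unambiguous
code they therefore give $b$, and then $c$. So $\alpha_1+\alpha_2\le3$.
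\end{example}

\begin{remark}
The proof in~\cite{KMRS} has four steps: a lemma comparing the size of a set
with that of its image under a linear map; the resulting lower bound on fan-out
sets; the packing of these sets into the image of $F_{I,j}$; and the evaluation
of the kernel and the image, by rank--nullity and the invariance of rank under
field extension. The proof above uses none of them.

The argument of~\cite{XZGH} shares our decoding step, so the saving over it is
smaller. Besides decoding, it builds side information from a kernel basis,
checks that this and the interference together determine the interfering input,
and estimates the rank of the enlarged observation. The check rests on
orthogonality over $\R$. Over a finite field the side information has to be
chosen differently: in characteristic $2$, the kernel of $(a,b)\mapsto a+b$ is
spanned by $(1,1)$, and pairing with this vector only repeats $a+b$. In our
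proof, the one linear-algebraic step is the choice of $G$. The target of the
injection is a full coordinate space of the right dimension, so no estimate
remains to be made.
\end{remark}

The same injection tolerates decoding errors.

\begin{proposition}
Let $C$ be any $m$-code for a $q$-LMUC, with rate $(\alpha_1,\dots,\alpha_n)$,
and let the input be uniformly distributed on $C$. Suppose that some function
of $y_j$ equals $x_j$ with probability at least $p>0$. Then for every
$I\subseteq\{1,\dots,n\}$ containing $j$ we have
\[
\sum_{i\in I}\alpha_i\le r(I,j)+\frac{\log_q(1/p)}{m}.
\]
\end{proposition}

\begin{proof}
By averaging, we can fix the codewords outside $I$ so that the function returns
$x_j$ on at least a fraction $p$ of the tuples in $\prod_{i\in I}C_i$. On those
tuples $y_j$ determines $x_j$, so $z+uN$ determines $(z,u)$ as in the proof of
Theorem~\ref{t:outer}. Thus $p\prod_{i\in I}|C_i|\le q^{m\,r(I,j)}$.
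\end{proof}

\section{The Dependence on the Field Characteristic}\label{s:char}

We now prove~\cite[Theorem~27]{KMRS}. The original argument combines packing
estimates at the two terminals with a description of the preimage of an
interference set. Again one injection suffices.

\begin{theorem}\label{t:char}
Consider the $q$-LMUC $\mL=(2,(1,2),(1,2),F)$ with
\[
F=\begin{pmatrix}1&1&1\\1&1&0\\1&0&1\end{pmatrix}.
\]
For odd $q$, the rate $(1,1)$ lies in $\calR_1(\mL)$. For even $q$, every
$(\alpha_1,\alpha_2)\in\calR(\mL)$ satisfies $2\alpha_1+\alpha_2\le2$, and so
$(1,1)\notin\calR(\mL)$.
\end{theorem}

\begin{proof}
On input $(x,(a,b))$, the terminals receive $y_1=x+a+b$ and $y_2=(x+a,x+b)$.

For odd $q$, take $C_1=\F_q$ and $C_2=\{(a,-a)\mid a\in\F_q\}$, as
in~\cite{KMRS}. Then $y_1=x$, and the entries of $y_2$ differ by $2a$, so the
code is unambiguous.

For even $q$, let $C_1\times C_2$ be an unambiguous $m$-code and consider
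\[
C_1\times C_1\times C_2\to\F_{q^m}^2,\qquad
(x,x',(a,b))\mapsto(v,w)=(x+a,\;x+b+x').
\]
Since $2x=0$, the sum $v+w=x'+a+b$ is what $T_1$ receives on input
$(x',(a,b))$, so it determines $x'$. Next, $(v,w-x')$ is what $T_2$ receives on
input $(x,(a,b))$, so it determines $(a,b)$. Finally, $x=v-a$. The map is
therefore injective, and $|C_1|^2|C_2|\le q^{2m}$. This gives
$2\alpha_1+\alpha_2\le2$ on every $\calR_m(\mL)$, and hence on the closure of
their union.
\end{proof}

\begin{remark}
Bounds on $2\alpha_1+\alpha_2$ already occur in~\cite{EC82}. The inequality in
Theorem~\ref{t:char} is what the real-field formula~\cite[Eq.~(12)]{XZGH} reads
when its ranks are evaluated in characteristic $2$. Our use of two codewords of
one source is a counting version of the replication of users in~\cite{KA15};
see also~\cite{SA14}.
\end{remark}

\section{Conclusions}

For a fixed linear network code over a finite field, the outer bound
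of~\cite{KMRS} counts the rows of a matrix through which the channel to one
terminal factors. Unambiguity forces the input of that matrix to determine all
the codewords in question, which proves the bound. An injection on triples of
codewords likewise proves the even-characteristic bound for the two-user
channel of Theorem~\ref{t:char}.

\end{document}
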